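\documentclass[11pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb,a4wide}

\newtheorem{theorem}{Theorem}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\eps}{\varepsilon}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{A lower bound with four inputs \\ for online minimum peak appointment scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Balogh, D\'osa, Epstein, and Je\.z proved that every online algorithm for minimum peak appointment scheduling, deterministic or randomized against an oblivious adversary, has asymptotic competitive ratio at least $1.2691534$. We give a short counting proof of this theorem, with the larger constant $\frac{14}{11}\approx 1.2727$. It uses four fixed inputs, with items of sizes $\frac17$, $\frac27$, $\frac47$, and $\frac57$, and it consists of adding up the loads at seven points. The same count at $31$ points gives a lower bound of $1.323$, which can be checked by hand and exceeds a recent computer-verified bound of $1.315072$ for randomized algorithms. We also shorten the proof of the same authors' bound of $1.228713$ for deterministic algorithms for online removable multiple knapsack with an arbitrarily large number of bins.
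\end{abstract}
\noindent{\bf keywords: Appointment scheduling, online algorithms, lower bounds}

\section{Introduction}

We study minimum peak appointment scheduling (MPAS), a relaxation of online bin packing in which an algorithm commits to the position of an item, but not to its bin. Items arrive one at a time, and an item of size $s\in(0,1]$ must immediately and irrevocably receive an interval $[x,x+s)$ inside the workday $[0,1)$. The \emph{load} of a point is the number of intervals containing it, and the cost of a solution is the maximum load. A packing of the items into $m$ bins of capacity $1$ gives a solution of cost at most $m$, by placing the items of each bin one after another.

We write $\ALG(I)$ and $\OPT(I)$ for the online cost and the optimal offline cost of an input $I$. The asymptotic competitive ratio of an algorithm is
$$\lim_{N\to\infty}\ \sup_{I:\ \OPT(I)\geq N}\ \frac{\mathbb{E}[\ALG(I)]}{\OPT(I)}\ ,$$
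where the expectation is over its random choices. The adversary is oblivious, that is, the input does not depend on these choices.

The problem is due to Escribe, Hu, and Levi~\cite{EHL}, who gave a randomized algorithm of asymptotic competitive ratio at most $\frac32$. Smedira and Shmoys~\cite{SS} reduced this to $\frac{16}{11}$, and they used items of sizes $\frac13$ and $\frac23$ to show a lower bound of $\frac65$. Deterministic algorithms with ratios $\frac32+\eps$ and $\frac32$ appear in~\cite{BEMRV} and~\cite{HJSW}, respectively.

Balogh, D\'osa, Epstein, and Je\.z~\cite[Theorem~3.2]{BDEJ} raised the lower bound for deterministic and randomized algorithms to $1.2691534$. This is the theorem that we reprove. Their inputs consist of items of size $\frac1N$, possibly followed by long items whose size takes one of $\Theta(N)$ values. Their analysis passes to the non-increasing rearrangement of the load function, and bounds its integral using a distribution over the inputs. It then takes the limit of a harmonic sum as $N\to\infty$, and optimizes a parameter numerically.

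The closest later work is that of Hesse, Jansen, van Stee, and Wambsganz~\cite{HJSW}, which contains two larger lower bounds. The first, $\frac43$, is proved by hand from eight inequalities. It uses three batches in the proportions $1:2:2$, with sizes near $\frac1{16}$, $\frac18$, and $\frac14$. The sizes are chosen adaptively, and this bound is for deterministic algorithms only. The second, $1.315072$, holds for randomized algorithms. Its inputs have very short items, optionally followed by medium and long ones, and its proof relies on a rational certificate verified in a computational supplement.

The paper~\cite{BDEJ} also treats online removable multiple knapsack (see~\cite{CJS}). Here there are $k$ bins of capacity $1$, and each arriving item is either rejected or placed in a bin. A packed item may be discarded later, but it cannot be moved or recovered. The profit is the number of items held at the end in the \emph{unit} case, and their total size in the \emph{proportional} case. The competitive ratio is the supremum of the optimal profit divided by the online profit.

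\subsection{Our results}
We prove the following lower bounds.
\begin{itemize}
\item A bound of $\frac{14}{11}>1.2691534$ on the asymptotic competitive ratio of deterministic and randomized algorithms for MPAS (Theorem~\ref{thm:seven}). This proof is our main contribution. It uses four inputs and four item sizes, and it needs no rearrangement, integration, adaptive sizes, or machine computation.
\item A bound of $1.323$ for the same algorithms (Theorem~\ref{thm:thirtyone}), by the same count with more points. For randomized algorithms this improves on $1.315072$~\cite{HJSW}. For deterministic algorithms, the bound $\frac43$ of~\cite{HJSW} remains larger.
\item A bound of $\frac{9+\sqrt{33}}{12}-\frac1{2k}$ for deterministic algorithms for removable knapsack with $k\geq2$ bins, in the unit and proportional cases (Theorem~\ref{thm:knapsack}). This recovers~\cite[Theorem~2.1]{BDEJ}. Here the construction is essentially theirs, and we only shorten the analysis.
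\end{itemize}
None of the three proofs uses another. We do not revisit the other knapsack bounds of~\cite{BDEJ}, namely those for randomized algorithms and for particular small values of $k$.

\subsection{Counting at integer points}\label{sec:method}
For MPAS we scale and shift the workday to $[1,K+1)$, where $K$ is an integer, so that bins have capacity $K$. All our items then have integer sizes. Wherever it is placed, \emph{an item of size $s$ covers exactly $s$ consecutive points out of $1,2,\ldots,K$}. This does not require the algorithm to use integer positions.

We will give a list of inputs, possibly with repetitions, over which every deterministic algorithm satisfies $\sum\ALG(I)\geq\rho\sum\OPT(I)$. The list does not depend on the algorithm. A randomized algorithm becomes deterministic once its random choices are fixed, so it satisfies the same inequality in expectation, and hence $\mathbb{E}[\ALG(I)]\geq\rho\cdot\OPT(I)$ for some input of the list. If all the optimal costs can be made arbitrarily large, then $\rho$ is a lower bound on the asymptotic competitive ratio.

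Averaging over inputs with common prefixes is standard in online bin packing (see, e.g.,~\cite{BBG}), and it is the easy direction of Yao's principle. Using long items to penalize load near the middle of the day comes from~\cite{SS,BDEJ}. Inputs with short, medium, and long items, and the counting of each item's contribution to a weighted sum of loads, appear in~\cite{HJSW}. What we add is a choice of fixed sizes and points for which this count is immediate.

\section{Online minimum peak appointment scheduling}

\subsection{A short proof with seven points}

\begin{theorem}\label{thm:seven}
Every deterministic or randomized online algorithm for MPAS has asymptotic competitive ratio at least $\frac{14}{11}$.
\end{theorem}
\begin{proof}
Let $K=7$, and let $n$ be a positive integer. Let $A$ be a batch of $14n$ items of size $1$, and let $B$ be a batch of $42n$ items of size $2$. The table lists four inputs, each with an offline packing.
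\begin{center}
\begin{tabular}{c|l|r|l}
input & items, in order of arrival & bins & contents of a bin\\ \hline
$I_1$ & $A$ & $2n$ & $1+1+1+1+1+1+1$\\
$I_2$ & $A$, then $7n$ items of size $5$ & $7n$ & $5+1+1$\\
$I_3$ & $A$, $B$ & $14n$ & $2+2+2+1$\\
$I_4$ & $A$, $B$, then $42n$ items of size $4$ & $42n$ & $4+2+1$ or $4+2$
\end{tabular}
\end{center}
Fix a deterministic online algorithm. It places $A$ in the same way in all four inputs, and it places $B$ in the same way in $I_3$ and $I_4$. Let $a_p$ and $b_p$ be the numbers of items of $A$ and of $B$ that cover the point $p$. An item of size $1$ covers one of the seven points, and an item of size $2$ covers one even point, so
$$a_1+a_2+\cdots+a_7=14n \qquad\text{and}\qquad b_2+b_4+b_6=42n\ .$$
Every item of size $5$ covers the points $3$ and $5$, and every item of size $4$ covers the point $4$. The cost is at least the load of any point, and therefore
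\begin{align*}
2\,\ALG(I_1)&\geq a_1+a_7\ ,\\
2\,\ALG(I_2)&\geq a_3+a_5+14n\ ,\\
2\,\ALG(I_3)&\geq a_2+a_6+b_2+b_6\ ,\\
\ALG(I_4)&\geq a_4+b_4+42n\ .
\end{align*}
The right hand sides add up to $112n$. The same combination of the optimal costs is at most $2\cdot2n+2\cdot7n+2\cdot14n+42n=88n$. Every optimal cost is at least $2n$, by the total size of $A$. Since $n$ is arbitrary, averaging as in Section~\ref{sec:method} gives the lower bound $\frac{112}{88}=\frac{14}{11}$.
\end{proof}

\subsection{A larger bound with thirty-one points}
In the proof above, a point $p$ was examined after those of the batches $A$ and $B$ whose item size divides $p$. We now apply this rule to four batches. The last three have the same proportions, and nearly the same relative sizes, as the batches in the deterministic construction of~\cite{HJSW}, but here all sizes are fixed in advance.

\begin{theorem}\label{thm:thirtyone}
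Every deterministic or randomized online algorithm for MPAS has asymptotic competitive ratio greater than $1.323$.
\end{theorem}
\begin{proof}
Let $K=31$, and let $n$ be a positive multiple of $13\cdot31\cdot840$. Consider the sequence of $n$ items of size $1$, $n$ items of size $2$, $2n$ items of size $4$, and $2n$ items of size $8$, in this order. For $1\leq p\leq31$, let $S_p$ consist of the items whose sizes divide $p$. This is a prefix of the sequence, and $S_{32-p}=S_p$.

We first show that for $p\leq16$, the prefix $S_p$ can be packed into $m_p$ bins of capacity $c_p$, where these values are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{c|cccc|cccc}
$p$ & $1,3,5,7$ & $2,6$ & $4$ & $8$ & $9,11,13,15$ & $10,14$ & $12$ & $16$\\ \hline
total size of $S_p$ & $n$ & $3n$ & $11n$ & $27n$ & $n$ & $3n$ & $11n$ & $27n$\\
$c_p$ & $31$ & $31$ & $31$ & $31$ & $p-1$ & $p-1$ & $11$ & $15$\\
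$m_p$ & $\frac{n}{31}$ & $\frac{3n}{31}$ & $\frac{11n}{31}$ & $\frac{27n}{31}$ & $\frac{n}{p-1}$ & $\frac{3n}{p-1}$ & $n$ & $2n$
\end{tabular}
\end{center}
For $p=16$, give every bin at most one item of each size. For $p<16$, we have $m_p\leq n$, and $m_pc_p$ equals the total size of $S_p$. Pack the items from largest to smallest, each into any bin with enough room. If an item of size $s$ fits nowhere, then every bin has at most $s-1$ free space, for a total of at most $(s-1)n$. However, the total free space equals the total size of the unpacked items. These include the current item and all smaller ones, so their total size is at least $s+(s-1)n$, a contradiction.

We now define an input $J_p$ for every point $p$. For $p\leq8$, let $J_p=S_p$. For $9\leq p\leq16$, let $J_p$ be $S_p$ followed by $m_p$ \emph{long} items of size $32-p$. A long item leaves room $p-1=c_p$ in a bin of capacity $31$, so $\OPT(J_p)\leq m_p$ in both cases. For $p>16$, let $J_p=J_{32-p}$. Define $U$ and $W$ by
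\begin{align*}
Un&=2\sum_{p=1}^{8}m_p=\frac{96}{31}\,n<3.097\,n\ ,\\
Wn&=2\sum_{p=9}^{15}m_p+m_{16}
=2\left(\frac18+\frac13+\frac1{10}+1+\frac1{12}+\frac3{13}+\frac1{14}\right)n+2n<5.888\,n\ .
\end{align*}
Then $\sum_{p=1}^{31}\OPT(J_p)\leq(U+W)n$, and the $31$ inputs contain $Wn$ long items in total.

Fix a deterministic online algorithm, and bound $\ALG(J_p)$ from below by the load of the point $p$. Each of the $6n$ items of the sequence has the same position in all inputs containing it. If its size is $s$, then it covers some multiple $p$ of $s$, and it belongs to $S_p$, so it is counted. For $9\leq p\leq16$, an item of size $32-p$ covers both $p$ and $32-p$, so every long item is counted too. Thus $\sum_{p=1}^{31}\ALG(J_p)\geq(6+W)n$.

Every optimal cost is at least $\frac n{31}$, so the asymptotic competitive ratio is at least
$$\frac{6+W}{U+W}=1+\frac{6-U}{U+W}>1+\frac{2.903}{8.985}>1.323\ ,$$
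as claimed.
\end{proof}

\section{Online removable knapsack}
We follow the proof of~\cite[Theorem~2.1]{BDEJ}, keeping its two continuations and its use of the adaptive item sizing of~\cite{BBDEL}. That proof first restricts attention to lazy algorithms, and it lets an item inherit the class of the item that it replaces. Both steps can be omitted if one asks only whether an item is the first ever placed in its bin.

\begin{theorem}\label{thm:knapsack}
In both the unit and the proportional case, every deterministic online algorithm for removable knapsack with $k\geq2$ bins has competitive ratio at least $\frac{9+\sqrt{33}}{12}-\frac1{2k}$. Hence a ratio that is guaranteed for all $k$ is at least $\frac{9+\sqrt{33}}{12}>1.228713$.
\end{theorem}
\begin{proof}
Fix a rational $\eps\in(0,\frac16)$. All sizes will lie in $(\frac12-\eps,\frac12+\eps)$, so a bin holds at most two items. It suffices to count items. Passing to proportional profits multiplies the ratio by at least $\frac{1-2\eps}{1+2\eps}$, and $\eps$ is arbitrarily small.

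Start with $a=\frac12-\eps$ and $b=\frac12$, and repeat the following step $k$ times. Present an item of size $\frac{a+b}2$. If the algorithm places it in a bin that was never used before, call it \emph{largish} and set $b$ to its size. Otherwise, including when it is rejected, call it \emph{smallish} and set $a$ to its size. At the end, $\theta=\frac{a+b}2<\frac12$ lies strictly above all smallish sizes and strictly below all largish sizes. Let $m$ be the number of smallish items. Exactly $k-m$ bins have been used, and no two largish items were placed in the same bin.

The first continuation consists of $k$ items of size $1-\beta$, where $\beta<\frac12$ is the largest size so far. Offline, all $2k$ items can be packed. Each of the $m$ unused bins of the algorithm ends with at most one item, so the algorithm holds at most $2k-m$ items.

The second continuation consists of $\lfloor\frac{k+m}2\rfloor\geq m$ items of size $1-\theta$. Offline, each of them gets a bin, together with at most one smallish item, and the largish items are packed at most two per bin into the other $\lceil\frac{k-m}2\rceil$ bins. This packs all items, and there are at least $\frac{3k+m-1}2$ of them. A new item fits neither with another new item nor with a largish one. Thus every bin of the algorithm with two items contains a smallish item, and the algorithm holds at most $k+m$ items.

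With $x=\frac mk$, the ratio is therefore at least
$$\max\left\{\frac2{2-x}\ ,\ \frac{3+x}{2+2x}\right\}-\frac1{2k}\ .$$
On $[0,1]$ the first fraction increases and the second decreases. Both equal $\frac{9+\sqrt{33}}{12}$ at $x=\frac{\sqrt{33}-5}2$, which proves the bound.
\end{proof}

\end{document}
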